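\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,algorithm,algpseudocode,cite}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\fS}{\mathfrak{S}}
\newcommand{\DS}{\mathrm{D}\mathfrak{S}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\prox}[1]{\mathrm{prox}_{#1}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Fm}[1]{F^{\langle #1\rangle}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{problem}[theorem]{Problem}
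\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{A Restarted Variable Smoothing for Nonlinearly Composite Nonsmooth Minimization\\ -- Optimal Rates without a Bound on the Jacobian}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the worst-case cost of finding an $\epsilon$-stationary point of $h+g\circ\fS+\phi$, where $h$ and $\fS$ have Lipschitz derivatives, $g$ is Lipschitz and weakly convex, and $\phi$ is convex. Kume and Yamada obtained the rate $\mathcal{O}(\epsilon^{-3})$ under an additional smoothness assumption, which already fails for bilinear $\fS$. We remove this assumption. A restarted variable smoothing, all of whose cluster points are stationary, needs $\mathcal{O}(\epsilon^{-9/2})$ basic operations in general, $\mathcal{O}(\epsilon^{-7/2})$ if $g$ is convex, and $\mathcal{O}(\epsilon^{-3})$ under the additional assumption. We prove matching lower bounds for all three rates, valid for every randomized algorithm. In particular, the rate $\mathcal{O}(\epsilon^{-5/2})$ known for convex $g$ and bounded Jacobians does not extend to the class of Kume and Yamada.
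\end{abstract}

\begin{IEEEkeywords}
Nonsmooth nonconvex optimization, variable smoothing, unbounded Jacobian, oracle complexity, lower bound
\end{IEEEkeywords}

\section{Introduction}
In robust signal estimation, a nonsmooth loss is often applied to a residual that depends nonlinearly on the unknown signal. The residual is quadratic in phase retrieval~\cite{DR} and bilinear in low-rank matrix recovery~\cite{CCD}. Kume and Yamada~\cite{KY} treat such tasks through the following problem.

\begin{problem}\label{prob}
For Euclidean spaces $\X$ and $\Z$,
\[
\operatorname*{minimize}_{\bm x\in\X}\ \Phi(\bm x):=(F+\phi)(\bm x),\qquad F:=h+g\circ\fS,
\]
where, with positive constants $L_h,L_{\DS},L_g,\eta$,
\begin{enumerate}
\item[(i)] $\phi:\X\to\R\cup\{+\infty\}$ is proper, lower semicontinuous and convex;
\item[(ii)] $h:\X\to\R$ is $C^1$ and $\nabla h$ is $L_h$-Lipschitz on $\dom\phi$;
\item[(iii)] $\fS:\X\to\Z$ is $C^1$ and $\DS$ is $L_{\DS}$-Lipschitz on $\dom\phi$;
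\item[(iv)] $g:\Z\to\R$ is $L_g$-Lipschitz and $\eta$-weakly convex, i.e., $g+\frac\eta2\norm\cdot^2$ is convex;
\item[(v)] $\inf\Phi>-\infty$, and the proximity operators of $g$ and $\phi$ can be evaluated.
\end{enumerate}
\end{problem}

Typically, $\phi$ encodes a constraint, and $g$ is the $\ell_1$-norm or the minimax concave penalty (MCP)~\cite{MCP}. Condition (iii) admits every quadratic mapping, because it does not bound $\DS$.

The rates in Table~\ref{tab} that precede ours require more than (i)--(v). The analysis of \emph{proximal linear methods} in~\cite{DP} uses $\sup\norm{\DS}$ to count basic operations. \emph{Variable smoothing} has the rate $\mathcal O(\epsilon^{-3})$ for linear $\fS$~\cite{BW,LX}, and so does a related method for Lipschitz $\fS$~\cite{ZMPT}. For convex $g$ and bounded $\DS$, a recent \emph{augmented Lagrangian method} reaches $\mathcal O(\epsilon^{-5/2})$~\cite{LDHC}. The main theorem of Kume and Yamada~\cite[Thm.~III.8]{KY} gives the rate $\mathcal O(\epsilon^{-3})$, and stationarity of the cluster points of a selected subsequence, under a weaker hypothesis: the smoothed version of $F$ with index $\mu$ must have an $\mathcal O(\mu^{-1})$-Lipschitz gradient on all of $\dom\phi$ (Assumption~\ref{ass}). This still excludes $F(x_1,x_2)=|x_1x_2-1|$ (Example~\ref{ex}).

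This paper removes that hypothesis and finds the optimal rate both with and without it. Theorem~\ref{thm:up} gives the rate $\mathcal O(\epsilon^{-9/2})$ under (i)--(v) alone, and $\mathcal O(\epsilon^{-7/2})$ for convex $g$. It retains $\mathcal O(\epsilon^{-3})$ under Assumption~\ref{ass}, and its stationarity guarantee covers every cluster point. Theorem~\ref{thm:low}, which takes most of the work, shows that no randomized algorithm improves any of the three exponents. Thus, under the hypotheses of~\cite{KY}, the exponent $3$ is the best possible.

\begin{table}[t]
\caption{Rates for finding an $\epsilon$-stationary point}\label{tab}
\centering\footnotesize\setlength{\tabcolsep}{3pt}
\begin{tabular}{lllcc}
\toprule
Ref. & $g$ & Extra condition & Upper & Lower\\
\midrule
\cite{DP} & cvx & bounded $\DS$ & $\widetilde{\mathcal O}(\epsilon^{-3})$ &\\
\cite{BW} & w-c & linear $\fS$, $\phi=0$ & $\mathcal O(\epsilon^{-3})$ &\\
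\cite{LDHC} & cvx & bounded $\DS,\nabla h$; $\phi=0$ & $\mathcal O(\epsilon^{-5/2})$ &\\
\cite{KY} & w-c & Assumption~\ref{ass} & $\mathcal O(\epsilon^{-3})$ &\\
\midrule
Here & w-c & Assumption~\ref{ass} & $\mathcal O(\epsilon^{-3})$ & $\Omega(\epsilon^{-3})$\\
Here & cvx & none & $\mathcal O(\epsilon^{-7/2})$ & $\Omega(\epsilon^{-7/2})$\\
Here & w-c & none & $\mathcal O(\epsilon^{-9/2})$ & $\Omega(\epsilon^{-9/2})$\\
\bottomrule
\end{tabular}

\smallskip
cvx: convex; w-c: weakly convex. The rate of~\cite{DP} refers to the stationarity measure used there.
\end{table}

\textbf{Related works on acceleration and lower bounds}:
Our algorithm is assembled from known parts. It applies an accelerated method~\cite{AT,Tseng} to regularized subproblems, as in~\cite{CDHS18,Catalyst}; this was combined with smoothing in~\cite{KM}. What we add is a localization that controls $\norm{\DS}$ along the iterates. The lower bounds use the robust zero-chains and random rotations of~\cite{CDHS20}, and the idea of delaying a chain by a difference operator~\cite{SH,LLX}. The treatment of random queries to a linear operator is in the spirit of~\cite{Chewi}. The closest lower bound that we know is $\Omega(\epsilon^{-5/2})$ for deterministic methods and game stationarity in smooth nonconvex-concave minimax problems~\cite{PZL}. Convergence of the whole sequence under Kurdyka--{\L}ojasiewicz conditions is a separate question, studied in~\cite{Tao,XLP}.

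\textbf{Notation}:
$\norm\cdot$ is the Euclidean norm of a vector, the Frobenius norm of a matrix variable, and the operator norm of a linear operator or derivative. The adjoint is marked by $*$. The closed ball is $\mathbb B(\bm x,r)$, and $\iota_D$ is the indicator function of $D$.

\section{Preliminary on Nonsmooth Analysis}
\subsection{Stationary Point and Basic Operations}
We write $\partial$ for the limiting subdifferential. For convex and weakly convex functions, its graph is closed.

\begin{definition}[Stationarity~{\cite[Def.~II.2]{KY}}]\label{def}
A point $\bm x\in\dom\phi$ is \emph{$\epsilon$-stationary} if there are $\bm z\in\Z$, $\bm w\in\partial g(\bm z)$ and $\bm\xi\in\partial\phi(\bm x)$ with
\begin{equation}\label{eq:kkt}
\norm{\nabla h(\bm x)+\DS(\bm x)^*\bm w+\bm\xi}\le\epsilon,\quad
\norm{\fS(\bm x)-\bm z}\le\epsilon .
\end{equation}
It is \emph{stationary} if this holds with $\epsilon=0$, which is equivalent to $\bm0\in\partial\Phi(\bm x)$.
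\end{definition}

As in~\cite{DP,KY}, a \emph{basic operation} is one evaluation of $h(\bm x)$, $\nabla h(\bm x)$, $\fS(\bm x)$, $\DS(\bm x)^*\bm w$, $g(\bm z)$, $\phi(\bm x)$, $\prox{\gamma\phi}(\bm x)$ with $\gamma>0$, or $\prox{\mu g}(\bm z)$ with $\mu\in(0,\eta^{-1})$. We also allow products $\DS(\bm x)\bm v$. An \emph{algorithm} receives $\X$, $\Z$, a point $\bm x_1\in\dom\phi$, the constants of the problem, and positive bounds
\begin{equation}\label{eq:init}
\kappa_0\ge\norm{\DS(\bm x_1)},\qquad \Delta\ge\Phi(\bm x_1)-\inf\Phi .
\end{equation}
It accesses $h,\fS,g,\phi$ only through basic operations. Its queries and output are arbitrary measurable functions of earlier answers and a random seed.

\subsection{Moreau Envelope and Local Constants}
The Moreau envelope is ${}^\mu g(\bm z):=\min_{\bm p}\{g(\bm p)+\frac1{2\mu}\norm{\bm p-\bm z}^2\}$, and $\prox{\mu g}(\bm z)$ is the minimizer. Put $\Fm\mu:=h+{}^\mu g\circ\fS$.

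\begin{fact}[{\cite[Sect.~3]{BW}, \cite[Fact~II.5]{KY}}]\label{fact}
Let $0<\mu\le(2\eta)^{-1}$.
\begin{enumerate}
\item[(a)] $\nabla{}^\mu g(\bm z)=\mu^{-1}(\bm z-\prox{\mu g}(\bm z))\in\partial g(\prox{\mu g}(\bm z))$. This gradient is $\mu^{-1}$-Lipschitz and has norm at most $L_g$.
\item[(b)] $\Fm\mu\le F\le\Fm\mu+L_g^2\mu$, and $\Fm\mu+L_g^2\mu$ is nondecreasing in $\mu$.
\end{enumerate}
\end{fact}

By (a) with $\bm z=\prox{\mu g}(\fS(\bm x))$ in \eqref{eq:kkt}, a point $\bm x$ is $\epsilon$-stationary whenever
\begin{equation}\label{eq:cert}
\dist(\bm0,\nabla\Fm\mu(\bm x)+\partial\phi(\bm x))\le\epsilon,\qquad L_g\mu\le\epsilon .
\end{equation}
The hypothesis of~\cite{KY} is the following. We impose it only where stated.

\begin{assumption}[{\cite[Assumption~II.6]{KY}}]\label{ass}
There are constants $\varpi_1,\varpi_2$ such that $\nabla\Fm\mu$ is $(\varpi_1+\varpi_2\mu^{-1})$-Lipschitz on $\dom\phi$ for all $\mu\in(0,(2\eta)^{-1}]$.
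\end{assumption}

\begin{example}[Failure of Assumption~\ref{ass}]\label{ex}
Let $h=\phi=0$, $g=|\cdot|$ and $\fS(x_1,x_2)=x_1x_2-1$. Near each minimizer $(a^{-1},a)$, we have $\Fm\mu=\fS^2/(2\mu)$. Its second derivative in $x_1$ there is $a^2/\mu$, which is unbounded in $a$. All nonempty sublevel sets are unbounded, so restricting attention to one of them does not help.
\end{example}

Local constants, in contrast, always exist. Let $L_0:=L_h+L_gL_{\DS}$. Let $\bar\eta:=0$ if $g$ is known to be convex, and $\bar\eta:=\eta$ otherwise.

\begin{lemma}\label{lem:local}
Let $0<\mu\le(2\eta)^{-1}$, and let $\norm{\DS}\le\kappa$ on a convex set $\Omega\subset\dom\phi$. On $\Omega$, the function $\Fm\mu$ is $(L_0+2\bar\eta\kappa^2)$-weakly convex and its gradient is $(L_0+\kappa^2/\mu)$-Lipschitz.
\end{lemma}
\begin{proof}See Appendix~\ref{app:local}.\end{proof}

\section{Restarted Variable Smoothing for Problem~\ref{prob}}
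\subsection{Algorithmic Design}
Set $\mu_1:=(2\eta)^{-1}$, $\bar\Delta:=\Delta+L_g^2\mu_1$ and $r_0:=(\bar\Delta/L_0)^{1/2}$. Given the current estimate $\bm x_n$ and index $\mu_n$, define
\begin{align*}
\kappa_n&:=\kappa_0+L_{\DS}(\norm{\bm x_n-\bm x_1}+3r_0),\\
L_n&:=L_0+\min\{\kappa_n^2/\mu_n,\ \varpi_1+\varpi_2/\mu_n\},\\
\rho_n&:=\min\{L_n,\ L_0+2\bar\eta\kappa_n^2\},\qquad J_n:=\lceil14\sqrt{L_n/\rho_n}\rceil .
\end{align*}
Without Assumption~\ref{ass}, read $\varpi_1+\varpi_2/\mu_n$ as $+\infty$. Note that $L_0\le\rho_n\le L_n$. Let
\[
H_n:=\Fm{\mu_n}+\rho_n\norm{\cdot-\bm x_n}^2,\qquad Q_n:=H_n+\phi .
\]
By Lemma~\ref{lem:local}, on $\mathbb B(\bm x_n,3r_0)\cap\dom\phi$, the function $H_n$ is $\rho_n$-strongly convex and $\nabla H_n$ is $3L_n$-Lipschitz.

For $\bm y\in\dom\phi$, let $\mathcal A_n^J(\bm y):=\bm a_J$ be the result of $J$ steps of the accelerated method of~\cite{AT,Tseng} from $\bm a_0=\bm v_0=\bm y$:
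\begin{equation}\label{eq:acc}
\begin{aligned}
\bm b_j&=(1-\theta_j)\bm a_j+\theta_j\bm v_j,\\
\bm v_{j+1}&=\prox{\gamma_j\phi}(\bm v_j-\gamma_j\nabla H_n(\bm b_j)),\\
\bm a_{j+1}&=(1-\theta_j)\bm a_j+\theta_j\bm v_{j+1},
\end{aligned}
\end{equation}
where $\theta_j=2/(j+2)$ and $\gamma_j=(3L_n\theta_j)^{-1}$. Each step stays in $\dom\phi$ and costs five basic operations. Algorithm~\ref{alg} restarts \eqref{eq:acc} after $J_n$ steps. Unlike the method of~\cite{KY}, it therefore has an inner loop, but the length of that loop is explicit. No target accuracy is needed as input.

\begin{algorithm}[t]
\caption{Restarted variable smoothing for Problem~\ref{prob}}\label{alg}
\begin{algorithmic}
\For{$n=1,2,\ldots$}
\State $\epsilon_n\gets L_g\mu_n$, \quad $\bm y_n\gets\mathcal A_n^{J_n}(\bm x_n)$
\If{$8\rho_n\norm{\bm y_n-\bm x_n}>\epsilon_n$}\Comment{moving iteration}
\State $(\bm x_{n+1},\mu_{n+1})\gets(\bm y_n,\mu_n)$
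\Else\Comment{reporting iteration}
\State Starting at $\bm y_n$, apply $\mathcal A_n^{J_n}$ $\lceil\log_4(L_n/\rho_n)\rceil$ times
\State Apply $\mathcal A_n^1$ once and report the result $\widehat{\bm x}_n$
\State $(\bm x_{n+1},\mu_{n+1})\gets(\bm x_n,\mu_n/2)$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Convergence Analysis via Path Length}
Although $Q_n$ need not be convex on $\X$, the steps \eqref{eq:acc} never leave the ball on which it is. Put $\mathcal E_n:=(\Fm{\mu_n}+\phi)(\bm x_n)+L_g^2\mu_n-\inf\Phi$.

\begin{lemma}\label{lem:inner}
If $\mathcal E_n\le\bar\Delta$, then $Q_n$ has a global minimizer $\bm x_n^\star\in\mathbb B(\bm x_n,r_0)$. Every $\bm y\in\mathbb B(\bm x_n^\star,r_0)\cap\dom\phi$ then satisfies $Q_n(\mathcal A_n^{J_n}(\bm y))\le Q_n(\bm y)$ and
\begin{align*}
\norm{\mathcal A_n^{J_n}(\bm y)-\bm x_n^\star}&\le\tfrac14\norm{\bm y-\bm x_n^\star},\\
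\norm{\mathcal A_n^1(\bm y)-\bm x_n^\star}&\le\norm{\bm y-\bm x_n^\star}.
\end{align*}
\end{lemma}
\begin{proof}See Appendix~\ref{app:local}.\end{proof}

Consequently, a moving iteration decreases $\mathcal E_n$ by at least $\epsilon_n/8$ per unit of distance. The path to accuracy $\epsilon$ has length $\mathcal O(\epsilon^{-1})$, and $\norm{\DS}=\mathcal O(\epsilon^{-1})$ along it.

\begin{theorem}[Convergence analysis of Algorithm~\ref{alg}]\label{thm:up}
For Problem~\ref{prob}, the following hold.
\begin{enumerate}
\item[(a)] Every reported point $\widehat{\bm x}_n$ is $\epsilon_n$-stationary, and $\epsilon_n\to0$.
\item[(b)] Every cluster point of $(\bm x_n)_{n=1}^\infty$ is stationary.
\item[(c)] As $\epsilon\downarrow0$, an $\epsilon$-stationary point is reported within $\mathcal O(\epsilon^{-\nu})$ basic operations, where
\[
\nu=\begin{cases}
9/2&\text{in general},\\
7/2&\text{if $g$ is convex},\\
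3&\text{under Assumption~\ref{ass}}.
\end{cases}
\]
The implied constant depends only on $L_h$, $L_{\DS}$, $L_g$, $\eta$, $\kappa_0$, $\Delta$ and, in the last case, $\varpi_1,\varpi_2$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:up}.\end{proof}

\begin{remark}[Easier instances]
The proof bounds the cost by $\mathcal O(\epsilon^{-2}\max_n\sqrt{L_n\rho_n})$, the maximum being over the iterations performed. This is $\mathcal O(\epsilon^{-5/2})$ if $(\bm x_n)$ happens to stay bounded, with a constant depending on the bound. The same holds if $g$ is convex and Assumption~\ref{ass} is satisfied. So the algorithm recovers the order of~\cite{LDHC} in these cases; we do not claim that order as new.
\end{remark}

\section{Optimality of the Rates}
\subsection{A Two-Level Chain}\label{sec:chain}
A zero-chain reveals its coordinates one at a time, and has a large gradient at the first unfinished one. This alone is not enough here. In \eqref{eq:kkt}, $\bm z$ may differ from $\fS(\bm x)$ by much more than the size of a coordinate, and such a perturbation can cancel the gradient. We use a link whose relevant property survives arbitrary perturbations. Finished links then require nonzero multipliers, which would make $L_g$ large. A second, coarser chain therefore switches off finished groups of links.

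In this section and its proofs, $C$ denotes absolute constants that may change from line to line. Fix a nondecreasing $C^\infty$ function $\chi$ with $\chi=0$ on $(-\infty,1]$ and $\chi=1$ on $[2,\infty)$. Define
\begin{align*}
\Lambda(q)&:=4+\textstyle\int_0^q(1-\chi(|\tau|/2))\,d\tau\in[0,8],\\
G(p,q)&:=\textstyle\int_0^p\tau\chi(|\tau|/2)\,d\tau-q+(1-\chi(p))\Lambda(q).
\end{align*}
Then $\Lambda'\ge0$, and $\Lambda'=1$ on $[-2,2]$. Both $\nabla G(p,q)-(p,0)$ and $\nabla^2G$ are bounded, and
\begin{gather}
\partial_2G=-1\ \text{ if }p\ge2,\qquad \partial_1G\le0\ \text{ if }p\le2,\label{eq:G1}\\
\partial_1G=0\ \text{ if }|p|\le1,\quad \partial_2G=0\ \text{ if }|p|,|q|\le1.\label{eq:G2}
\end{gather}
The point of \eqref{eq:G1} is that it holds for every $q$.

Let $m,K,N,d$ be positive integers. For a vector $\bm a=(a_{j,i})$ with $1\le j\le2K$ and $0\le i\le N$, put $q_j:=\sqrt Ka_{j,0}$, $p_j:=\sqrt Ka_{j,N}$, $p_0:=2$ and $q_{2K+1}:=0$. The fine chain is
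\[
\Theta(s,\bm a):=\frac1K\sum_{j=1}^{2K+1}G(p_{j-1},q_j)-\Lambda(s)\chi\Big(\frac1K\sum_{j=1}^{2K}\chi(p_j)\Big).
\]
Let $E$ be the projection onto the coordinates $(j,N)$. The vector $\nabla_{\bm a}\Theta-E\bm a$ has at most $4K$ nonzero entries, each of size at most $CK^{-1/2}$. Hence there is an absolute constant $C_0$ with
\begin{equation}\label{eq:C0}
\norm{\nabla_{\bm a}\Theta(s,\bm a)-E\bm a}\le C_0 .
\end{equation}
Set $R:=6C_0+20$.

Let $\Y$ be the space of matrices $\bm y=(\bm y_\sigma,\bm y_u)$ with $d$ columns and the following \emph{blocks}. The part $\bm y_\sigma$ consists of single rows $\bm\sigma_1,\dots,\bm\sigma_m$. The part $\bm y_u$ consists of matrices $\bm u_1,\dots,\bm u_m$, with rows $\bm u_{k,j,i}$ indexed like $\bm a$. Let $D\subset\Y$ be the set where every block has norm at most $R$. For a block $\bm v$, let
\[
\pi(\bm v):=\big(1-\chi(\norm{\bm v}/(2R))\big)\bm v\bm e_1,
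\]
which is the first column of $\bm v$ if $\norm{\bm v}\le2R$. The other columns serve to hide the first from random queries.

With $s_k:=\pi(\bm\sigma_k)$, $s_0:=3$ and $s_{m+1}:=0$, define the switches $\beta_k:=\chi(s_{k-1}-1)(1-\chi(s_k-1))$ and
\begin{align*}
P(\bm y)&:=\frac{2\sum_{k=1}^m\beta_k\Theta(s_k,\pi(\bm u_k))}{1+\sum_{k=1}^m\beta_k},\\
M(\bm y)&:=-\lambda\sum_{k=1}^m\Big(\int_0^{s_k}\!\chi(|\tau|)\,d\tau+\chi(s_{k+1}-1)\Lambda(s_k)\Big).
\end{align*}
Here $\lambda\ge3(1+\sup\norm{\nabla P})$ is an absolute constant, which exists by Lemma~\ref{lem:chain}(a). Put $f:=M+P$.

A linear operator $B:\Y\to\Y$ ties $q_j$ to $p_j$ through a path of length $N$. Let $\omega_0=\omega_N=N^{-1/2}$, and $\omega_i=1$ otherwise. For $i\ge1$, row $(k,j,i)$ of $B\bm y$ is $\omega_i\bm u_{k,j,i}-\omega_{i-1}\bm u_{k,j,i-1}$. All other rows are zero, so $\norm B\le2$.

Finally, give the row $\bm\sigma_k$ the \emph{level} $kKN$, and give $\bm u_{k,j,i}$ the level $(k-1)KN+\min\{(j-1)N+i,KN\}$. For a subspace $W\subset\R^d$ and $\ell\ge0$, let $\Y_\ell$ be the subspace of those $\bm y$ whose rows lie in $W+\R\bm e_1$, and whose rows of level above $\ell$ lie in $W$.

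\begin{lemma}\label{lem:chain}
\begin{enumerate}
\item[(a)] On $\Y$, the quantities $|P|$, $\norm{\nabla P}$, $\norm{\nabla^2P}$, $|M|/m$, $\norm{\nabla M}/\sqrt m$ and $\norm{\nabla^2M}$ are at most $C$.
\item[(b)] Suppose that
\begin{equation}\label{eq:W}
|\ip{\bm v}{\bm e_1}|\le\norm{\bm v}/(4R\sqrt K)\qquad(\bm v\in W).
\end{equation}
Then $\nabla M$, $\nabla P$, $B^*$ and the projection onto $D$ map $\Y_\ell$ into itself, and $B\Y_\ell\subset\Y_{\ell+1}$.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{app:chain}.\end{proof}

The next statement says that even a perturbed stationary point of $f+\lambda N\norm{B\,\cdot}+\iota_D$ has reached the last level.

\begin{proposition}\label{prop}
Let $\bm y\in D$, $\norm{\bm y'-\bm y}\le1$ and $\norm{\bm b-B\bm y}\le1/(6N)$. Let $\bm w\in\lambda N\,\partial\norm\cdot(\bm b)$ and $\bm\xi\in\partial\iota_D(\bm y)$. If $\bm r:=\nabla f(\bm y')+B^*\bm w+\bm\xi$ satisfies
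\[
\norm{\bm r_\sigma}\le1/4,\qquad\norm{\bm r_u}\le1/(6\sqrt K),
\]
then $s_k\ge R/2$ at $\bm y$ for all $k=1,\dots,m$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:prop}.\end{proof}

\subsection{Hard Instances and Lower Bounds}\label{sec:inst}
We add a scalar variable $t\in[1,m]$, along which the cost has slope of order $-1/m$. For $\epsilon\le1/(6m)$, stationarity will force $t=m$, where $\norm{\DS}$ is of order $m$.

Let $m$ be a perfect square, $\bm x=(t,\bm v)\in\X:=\R\times\Y$ and $\bm x_1:=(1,\bm0)$. In each instance, $\bm y$ is a rescaling of $\bm v$, and $\phi$ is the indicator function of $\{1\le t\le m,\ \bm y\in D\}$. The absolute constants $C_1,C_2$ are fixed in Appendix~\ref{app:low}.

\emph{Instance A (general case).} Take $(K,N)=(m^3,m^{1/2})$, $\bm y=m^{3/2}\bm v$, and
\begin{gather*}
h=-C_1t/m,\qquad\fS=(t\bm v,tB\bm v),\\
g(\bm z^0,\bm z^1)=m^{-1}f(\sqrt m\bm z^0)+\lambda\norm{\bm z^1}.
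\end{gather*}

\emph{Instance B (convex $g$).} Take $(K,N)=(m,m^{3/2})$, $\bm y=\sqrt m\bm v$, and
\[
h=\frac tm\Big(\frac{f(\bm y)}m-C_1\Big),\quad\fS=tB\bm v,\quad g=\lambda\norm\cdot .
\]

\emph{Instance C (Assumption~\ref{ass}).} Take $(K,N)=(m^2,1)$, $\bm y=(\sqrt m\bm v_\sigma,m\bm v_u)$, and
\begin{gather*}
h=-C_1t/m,\qquad\fS=(t\bm v,0,B\bm v),\\
g(\bm z^0,\tau,\bm z^1)=\tilde g(\bm z^0,\tau)+\lambda\norm{\bm z^1},\\
\tilde g=m^{-1}\big[M(\bm y')+(1-\chi(m\tau))P(\bm y')+\Gamma(m\tau)\big],
\end{gather*}
where $\bm y'=(\bm z^0_\sigma/\sqrt m,\bm z^0_u)$ and $\Gamma(\tau)=C_2(\sqrt{1+\tau^2}-2\tau)$. The scalar $\tau$ makes the Moreau envelope erase $P$ as soon as $\mu>2/m$.

The last level $mKN$ equals $m^{9/2}$, $m^{7/2}$ and $m^3$, respectively.

\begin{theorem}[Matching lower bounds]\label{thm:low}
Fix positive numbers $L_h,L_{\DS},L_g,\eta,\kappa_0,\Delta,\varpi_1,\varpi_2$. Consider one of the following classes of instances of Problem~\ref{prob} satisfying \eqref{eq:init}:
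\begin{enumerate}
\item[(A)] all instances, with $\nu=9/2$;
\item[(B)] those with convex $g$, with $\nu=7/2$;
\item[(C)] those satisfying Assumption~\ref{ass}, with $\nu=3$.
\end{enumerate}
There are $c_0,\epsilon_0>0$ with the following property. For every $\epsilon\in(0,\epsilon_0)$ and every randomized algorithm using at most $c_0\epsilon^{-\nu}$ basic operations, the class contains an instance on which the output is $\epsilon$-stationary with probability at most $1/10$. In this instance, $\fS$ is a polynomial of degree two.
\end{theorem}
\begin{proof}See Appendix~\ref{app:low}.\end{proof}

\begin{remark}[Scope]
As usual, the hard instance and its dimension depend on $\epsilon$. Its domain has diameter of order $\epsilon^{-1}$. The theorem concerns basic operations, so it does not cover methods that receive a formula for $g$ or a full Jacobian at unit cost.
\end{remark}

\section{An Application of Algorithm~\ref{alg}}
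Robust low-rank matrix recovery (see, e.g.,~\cite{CCD}) is Problem~\ref{prob} with $h=\phi=0$ and
\[
\fS(\bm U,\bm V)=\mathcal M(\bm U\bm V^{\mathsf T})-\bm b,
\]
where $\mathcal M$ is linear and $\bm b$ is the observation. Its smallest case is Example~\ref{ex}, so the model is not covered by~\cite[Thm.~III.8]{KY}. The derivative $\DS(\bm x)$ is linear in $\bm x=(\bm U,\bm V)$ and has norm at most $\norm{\mathcal M}\norm{\bm x}$. For a nonnegative loss $g$, we may thus take $L_{\DS}=\norm{\mathcal M}$, $\kappa_0\ge\norm{\mathcal M}\norm{\bm x_1}$ and $\Delta\ge F(\bm x_1)$. Theorem~\ref{thm:up} gives the rate $\mathcal O(\epsilon^{-7/2})$ for the $\ell_1$ loss and $\mathcal O(\epsilon^{-9/2})$ for the MCP loss, from any initial point and with no constraint on the factors. We claim no lower bound for this particular model.

\section{Conclusion}
We showed that a variable smoothing solves Problem~\ref{prob} without Assumption~\ref{ass}. The optimal number of basic operations is $\Theta(\epsilon^{-9/2})$ in general, $\Theta(\epsilon^{-7/2})$ for convex $g$, and $\Theta(\epsilon^{-3})$ under that assumption. The last result shows that the single-loop method of Kume and Yamada is optimal for its class. Attaining the first two rates without knowledge of the constants is not addressed here.

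\appendices
\section{Proofs of Lemmas~\ref{lem:local} and~\ref{lem:inner}}\label{app:local}
\begin{proof}[Proof of Lemma~\ref{lem:local}]
Let $\bm x,\bm x'\in\Omega$, and let $\bm w,\bm w'$ be the gradients of ${}^\mu g$ at $\fS(\bm x),\fS(\bm x')$. The difference of the gradients of ${}^\mu g\circ\fS$ is
\[
(\DS(\bm x)-\DS(\bm x'))^*\bm w+\DS(\bm x')^*(\bm w-\bm w').
\]
Since $\fS$ is $\kappa$-Lipschitz on $\Omega$, Fact~\ref{fact}(a) gives the Lipschitz constant.

The quadratic form $\frac1{2\mu}\norm{\bm z-\bm p}^2+\bar\eta\norm{\bm z}^2-\frac{\bar\eta}2\norm{\bm p}^2$ is nonnegative because $\bar\eta\le(2\mu)^{-1}$, so it is convex. Adding $g(\bm p)+\frac{\bar\eta}2\norm{\bm p}^2$ and minimizing over $\bm p$ shows that ${}^\mu g+\bar\eta\norm\cdot^2$ is convex. Therefore
\begin{multline*}
{}^\mu g(\fS(\bm x'))\ge{}^\mu g(\fS(\bm x))+\ip{\bm w}{\fS(\bm x')-\fS(\bm x)}\\-\bar\eta\kappa^2\norm{\bm x'-\bm x}^2 .
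\end{multline*}
Linearizing $h+\ip{\bm w}{\fS(\cdot)}$ at $\bm x$ costs at most $\frac{L_0}2\norm{\bm x'-\bm x}^2$, which gives the weak convexity.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:inner}]
By Fact~\ref{fact}(b), $\Fm{\mu_n}+\phi\ge\inf\Phi-L_g^2\mu_n$. Hence the lower semicontinuous function $Q_n$ is coercive and has a minimizer $\bm x^\star=\bm x_n^\star$. Comparison with $Q_n(\bm x_n)$ gives $\rho_n\norm{\bm x^\star-\bm x_n}^2\le\mathcal E_n$, so $\norm{\bm x^\star-\bm x_n}\le r_0$.

First run \eqref{eq:acc} with $\psi:=\phi+\iota_{\mathbb B(\bm x_n,3r_0)}$ in place of $\phi$. We recall the standard estimate. The convex model $l_j:=H_n(\bm b_j)+\ip{\nabla H_n(\bm b_j)}{\cdot-\bm b_j}+\psi$ is at most $Q_n$ on $\dom\psi$, and $\bm a_{j+1}-\bm b_j=\theta_j(\bm v_{j+1}-\bm v_j)$. The descent lemma gives
\begin{multline*}
Q_n(\bm a_{j+1})\le(1-\theta_j)Q_n(\bm a_j)\\
+\theta_j\big[l_j(\bm v_{j+1})+\tfrac1{2\gamma_j}\norm{\bm v_{j+1}-\bm v_j}^2\big].
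\end{multline*}
By the definition of $\bm v_{j+1}$, the bracket is at most $Q_n(\bm x^\star)+\frac1{2\gamma_j}(\norm{\bm v_j-\bm x^\star}^2-\norm{\bm v_{j+1}-\bm x^\star}^2)$. Subtract $Q_n(\bm x^\star)$, divide by $\theta_j^2$, and sum, using $\theta_0=1$ and $(1-\theta_{j+1})\theta_{j+1}^{-2}\le\theta_j^{-2}$. For all $J\ge1$, this yields
\begin{multline}\label{eq:est}
\tfrac{(J+1)^2}{6L_n}\big(Q_n(\bm a_J)-Q_n(\bm x^\star)\big)+\norm{\bm v_J-\bm x^\star}^2\\
\le\norm{\bm y-\bm x^\star}^2 .
\end{multline}
Thus every $\bm v_J$ lies in $\mathbb B(\bm x_n,2r_0)$. The ball constraint is inactive in each convex proximal subproblem, so the iterates coincide with those generated with $\phi$.

For $J=1$, we have $\bm a_1=\bm v_1$, and \eqref{eq:est} gives the last claim. For $J=J_n$, it gives $Q_n(\bm a_J)-Q_n(\bm x^\star)\le\frac{\rho_n}{32}\norm{\bm y-\bm x^\star}^2$. The other claims follow since $Q_n-Q_n(\bm x^\star)\ge\frac{\rho_n}2\norm{\cdot-\bm x^\star}^2$ on $\dom\psi$.
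\end{proof}

\section{Proof of Theorem~\ref{thm:up}}\label{app:up}
Put $d_n:=\norm{\bm y_n-\bm x_n}$. Fact~\ref{fact}(b) gives $\mathcal E_n\ge0$ and $\mathcal E_1\le\bar\Delta$, and $\mathcal E_{n+1}\le\mathcal E_n$ at reporting iterations. At a moving iteration with $\mathcal E_n\le\bar\Delta$, Lemma~\ref{lem:inner} gives $\mathcal E_{n+1}\le\mathcal E_n-\rho_nd_n^2$. By induction, the lemma applies for all $n$, and
\begin{equation}\label{eq:sum}
\sum_{n\text{ moving}}\rho_nd_n^2\le\bar\Delta,\qquad\norm{\bm x_n-\bm x_n^\star}\le\tfrac43d_n .
\end{equation}

(a) At a reporting iteration, $\norm{\bm x_n-\bm x_n^\star}\le\epsilon_n/(6\rho_n)$ and $\norm{\bm y_n-\bm x_n^\star}\le\epsilon_n/(24\rho_n)$. The repeated runs produce a point $\bm y$ within $\epsilon_n/(24L_n)$ of $\bm x_n^\star$, and $\widehat{\bm x}_n=\mathcal A_n^1(\bm y)$ is at least as close. Since $3L_n(\bm y-\widehat{\bm x}_n)-\nabla H_n(\bm y)\in\partial\phi(\widehat{\bm x}_n)$, the distance in \eqref{eq:cert} at $\widehat{\bm x}_n$ is at most
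\[
6L_n\norm{\bm y-\widehat{\bm x}_n}+2\rho_n\norm{\widehat{\bm x}_n-\bm x_n}\le\tfrac12\epsilon_n+\tfrac5{12}\epsilon_n .
\]
So $\widehat{\bm x}_n$ is $\epsilon_n$-stationary.

Fix $\epsilon\in(0,\epsilon_1]$. Let $I:=\{n\mid\epsilon_n>\epsilon/2\}$, an initial segment of the indices, and let $I'$ be its set of moving iterations. On $I'$ we have $\rho_nd_n>\epsilon/16$, so \eqref{eq:sum} gives
\begin{equation}\label{eq:path}
\sum_{n\in I'}d_n\le\frac{16\bar\Delta}\epsilon,\qquad\sum_{n\in I'}\frac1{\rho_n}\le\frac{256\bar\Delta}{\epsilon^2}.
\end{equation}
The first bound gives $\kappa_n=\mathcal O(\epsilon^{-1})$ on $I$. Hence $\rho_n$ is bounded on $I$, and the second bound shows that $I'$ is finite. Also $|I\setminus I'|=\mathcal O(\log\epsilon^{-1})$. Thus $I$ is finite, and $\epsilon_n\to0$.

(b) By \eqref{eq:sum} and $\epsilon_n\to0$, we have $d_n\to0$. Along a subsequence with $\bm x_n\to\bar{\bm x}$, the numbers $\rho_n\le L_0+2\eta\kappa_n^2$ are bounded, and $\bm x_n^\star\to\bar{\bm x}$. Moreover,
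\[
2\rho_n(\bm x_n-\bm x_n^\star)\in\nabla\Fm{\mu_n}(\bm x_n^\star)+\partial\phi(\bm x_n^\star).
\]
By \eqref{eq:cert}, $\bm x_n^\star$ satisfies \eqref{eq:kkt} with a tolerance tending to zero. The corresponding $\bm w$ are bounded by $L_g$, so the $\bm\xi$ are bounded too. Passing to a further subsequence and using closedness of the graphs gives \eqref{eq:kkt} at $\bar{\bm x}$ with $\epsilon=0$.

(c) The last iteration in $I$ reports a point with $\epsilon_n\le\epsilon$. Let $\Xi:=\max_{n\in I}\sqrt{L_n\rho_n}$, so that $J_n\le15\Xi/\rho_n$ on $I$. By \eqref{eq:path}, the moving iterations cost $\mathcal O(\Xi\epsilon^{-2})$ operations. On $I$, we have $L_n=\mathcal O(\epsilon^{-3})$, so the reporting iterations cost $\mathcal O(\Xi\log^2\epsilon^{-1})$.

In general, $\rho_n=\mathcal O(\epsilon^{-2})$ and $\Xi=\mathcal O(\epsilon^{-5/2})$. For convex $g$, $\rho_n=L_0$ and $\Xi=\mathcal O(\epsilon^{-3/2})$. Under Assumption~\ref{ass}, $\Xi\le\max_{n\in I}L_n=\mathcal O(\epsilon^{-1})$. \qed

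\section{Proof of Lemma~\ref{lem:chain}}\label{app:chain}
(a) The map $\pi$ and its first two derivatives are bounded by $C$. The Hessian of the first sum in $\Theta$ is block diagonal, with blocks taken from $\nabla^2G$. The function $K^{-1}\sum_j\chi(p_j)$ of $\bm a$ has gradient and Hessian bounded by $C$. Hence $\norm{\nabla^2\Theta}\le C$. Together with \eqref{eq:C0} and $|\Theta(s,\bm0)|\le C$, this bounds $\Theta_k:=\Theta(s_k,\pi(\bm u_k))$ and its first two derivatives by $C$ on $\Y$. The same bounds hold for $\beta_k$.

Let $A:=\sum_k\beta_k$ and $\tilde A:=\sum_k\beta_k\Theta_k$. Each block enters at most two summands, so both Hessians are bounded by $C$. Also $A\ge0$ and $|\tilde A|\le CA$. A nonnegative function $J$ on $\Y$ with $\norm{\nabla^2J}\le C$ satisfies $\norm{\nabla J}^2\le2CJ$, as one gradient step shows. Applying this to $A$ and $CA+\tilde A$ gives $\norm{\nabla A}+\norm{\nabla\tilde A}\le C\sqrt A$. The quotient rule now bounds $P=2\tilde A/(1+A)$ and its first two derivatives.

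The function $M$ has $m$ summands, bounded together with their first two derivatives, and each block enters at most two of them. This gives the remaining bounds.

(b) The projection onto $D$ rescales blocks. Along each path, the level increases by $0$ or $1$ from one row to the next, which gives the claims for $B$ and $B^*$.

Let $\bm y\in\Y_\ell$. Regard $M$ and $P$ as functions of the entries of the vectors $\pi(\bm v)$, where $\bm v$ runs over the blocks. Since $\mathrm D\pi(\bm v)^*\bm c$ is a linear combination of $\bm c\bm e_1^{\mathsf T}$ and $\bm v$, it suffices to show that the partial derivatives in entries of level above $\ell$ vanish. These entries have size at most $K^{-1/2}$, by \eqref{eq:W} and because $\pi(\bm v)=\bm0$ for $\norm{\bm v}\ge4R$. There are four cases.
\begin{itemize}
\item An entry $(k,j,i)$ with $0<i<N$ does not appear.
\item For $(k,j,N)$, we have $|p_j|\le1$. Use \eqref{eq:G2} and $\chi'(p_j)=0$.
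\item For $(k,j,0)$ with $j\ge2$, the entry $(k,j-1,N)$ has the same level, so \eqref{eq:G2} applies. If $j=1$, then $k\ge2$ and $s_{k-1}$ has the same level, so $\beta_k=0$.
\item For $s_k$, we have $|s_k|,|s_{k+1}|\le1$, so $M$ and all switches have zero derivative in $s_k$. The entries $(k,j,N)$ with $j\ge K$ have the level of $s_k$. Hence $K^{-1}\sum_j\chi(p_j)\le1$ and $\partial_s\Theta=0$. \qed
\end{itemize}

\section{Proof of Proposition~\ref{prop}}\label{app:prop}
Primes mark quantities at $\bm y'$. All blocks of $\bm y'$ have norm less than $2R$, so $f$ depends only on the first column near $\bm y'$. Each block of $\bm\xi$ is a nonnegative multiple of the corresponding block of $\bm y$, and is zero unless that block has norm $R$. Suppose that the claim fails, and let $k$ be the first index with $s_k<R/2$.

\emph{Step 1: only the $k$th fine chain is switched on.} We claim that
\begin{equation}\label{eq:s}
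s_i<R/2\quad\Longrightarrow\quad\partial_{s_i}f(\bm y')>-1/2 .
\end{equation}
Indeed, let $\partial_{s_i}f(\bm y')=-\delta\le-1/2$. Since $(B^*\bm w)_\sigma=\bm0$, we have $\norm{\alpha\bm\sigma_i-\delta\bm e_1^{\mathsf T}}\le\delta/2$, where $\alpha\bm\sigma_i$ is the block of $\bm\xi$. So $\alpha>0$ and $\norm{\bm\sigma_i}=R$. The first entry of $\alpha\bm\sigma_i$ is at least $\delta/2$, and the others have joint norm at most $\delta/2$. Hence $s_i\ge R/\sqrt2$, proving \eqref{eq:s}.

We always have $\partial_{s_i}M(\bm y')\le0$. If $|s_i'|\ge2$ or $s'_{i+1}\ge3$, this derivative is at most $-\lambda$, and then $\partial_{s_i}f(\bm y')\le-1$. By \eqref{eq:s}, $s_i<R/2$ thus implies $|s_i'|<2$ and $s_{i+1}<4<R/2$. By induction, $|s_i'|<2$ for all $i\ge k$, while $s_i'\ge R/2-1>3$ for $1\le i<k$. Near $\bm y'$, therefore, $\beta_k=1$, the other switches vanish, and $P=\Theta(s_k,\bm u_k\bm e_1)$.

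\emph{Step 2: $\bm y$ is close to $\ker B$.} Let $\Pi$ be the orthogonal projection onto $\ker B$. It acts separately on each path and each column, where the kernel is spanned by
\[
\bm e=(1,N^{-1/2},\dots,N^{-1/2},1),\qquad\norm{\bm e}^2\le3 .
\]
For one path and one column $\bm c=(c_0,\dots,c_N)$, the Cauchy--Schwarz inequality gives $|\omega_ic_i-\omega_0c_0|\le\sqrt N\norm{B\bm c}$. Hence $\norm{\bm c-c_0\bm e}^2\le2N^2\norm{B\bm c}^2$. So $\bm y^\perp:=\bm y-\Pi\bm y$ satisfies $\norm{\bm y^\perp}\le\sqrt2N\norm{B\bm y}$.

Take the inner product of $\bm r$ with $\bm y^\perp$. Since $\bm y^\perp_\sigma=\bm0$ and $\ip{\bm\xi}{\bm y^\perp}\ge0$,
\[
\ip{\bm w}{B\bm y}\le(1+\sup\norm{\nabla P})\norm{\bm y^\perp}\le\tfrac\lambda2N\norm{B\bm y}.
\]
On the other hand, $\ip{\bm w}{\bm b}=\lambda N\norm{\bm b}$ and $\norm{\bm w}\le\lambda N$ give $\ip{\bm w}{B\bm y}\ge\lambda N\norm{B\bm y}-\lambda/3$. Thus $N\norm{B\bm y}\le2/3$ and $\norm{\bm y^\perp}\le1$.

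\emph{Step 3: the constraint on $\bm u_k$ exerts little force.} Let $\bm\gamma:=\nabla_{\bm a}\Theta(s_k',\bm u_k'\bm e_1)$, $\bar{\bm u}:=\Pi\bm u_k$ and $\bar{\bm a}:=\bar{\bm u}\bm e_1$. Write $\alpha\bm u_k$ and $\bm r_k$ for the corresponding blocks of $\bm\xi$ and $\bm r$. Since $\Pi B^*=0$,
\begin{equation}\label{eq:block}
(\Pi\bm\gamma)\bm e_1^{\mathsf T}+\alpha\bar{\bm u}=\Pi\bm r_k .
\end{equation}
The first column gives $\ip{\bm\gamma}{\bar{\bm a}}\le\norm{\bar{\bm a}}$. Using $\norm{\bm e}^2\le3$, \eqref{eq:C0} and $\norm{\bm u_k'\bm e_1-\bar{\bm a}}\le2$, we get
\[
\tfrac13\norm{\bar{\bm a}}^2\le\ip{E\bar{\bm a}}{\bar{\bm a}}\le(C_0+3)\norm{\bar{\bm a}} .
\]
So $\norm{\bar{\bm a}}\le R/2-1$. If $\alpha>0$, then $\norm{\bm u_k}=R$, and the other columns of $\bar{\bm u}$ have joint norm at least $R/2$. Those columns of \eqref{eq:block} give $\alpha R\le2\norm{\bm r_u}$. Whether or not $\alpha>0$, we conclude that
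\begin{equation}\label{eq:gamma}
\norm{\Pi\bm\gamma}\le3\norm{\bm r_u}\le1/(2\sqrt K).
\end{equation}

\emph{Step 4: the fine chain is finished.} Suppose that $p_j'<2$ for some $j\in\{1,\dots,2K\}$ in block $k$, and take the first such $j$. Let $\bm e^{(j)}$ be the vector $\bm e$ placed on the $j$th path. The last term of $\Theta$ is nonincreasing in $p_j$. Since $p'_{j-1}\ge2$, \eqref{eq:G1} gives
\[
\sqrt K\ip{\bm\gamma}{\bm e^{(j)}}\le\partial_2G(p'_{j-1},q'_j)+\partial_1G(p'_j,q'_{j+1})\le-1 .
\]
By \eqref{eq:gamma}, the left side is at least $-\sqrt3/2$, which is impossible.

Hence all $p_j'\ge2$, and $\partial_{s_k}P(\bm y')=-\Lambda'(s_k')=-1$. Then $\partial_{s_k}f(\bm y')\le-1$, contradicting \eqref{eq:s}. \qed

\section{Proof of Theorem~\ref{thm:low}}\label{app:low}
Steps 1--4 treat the instances of Section~\ref{sec:inst} with $\epsilon\le1/(6m)$. Step 5 adjusts the constants.

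\emph{Step 1: all constants are absolute.} In each instance, $\DS$ is $C$-Lipschitz and $\norm{\DS(\bm x_1)}\le3$. By Lemma~\ref{lem:chain}(a), the function $\bm z\mapsto m^{-1}f(\sqrt m\bm z)$ and its first two derivatives are bounded by $C$. This gives the conditions on $h$ and $g$ in Instances A and B.

In Instance C, $\Gamma'\le-C_2$, $\Gamma''>0$, and $\Gamma''\ge C_2/12$ on $[1,2]$. Since $P$ is bounded, we can fix $C_2$ so that $\partial_\tau\tilde g\le-1$ and $\partial_\tau^2\tilde g\ge0$ everywhere. Lemma~\ref{lem:chain}(a) gives $|\partial_\tau\tilde g|\le C$ and
\begin{equation}\label{eq:tg}
\norm{\nabla_{\bm z^0}\tilde g}+\norm{\nabla^2_{\bm z^0}\tilde g}\le C/m,\qquad\norm{\partial_\tau\nabla_{\bm z^0}\tilde g}\le C .
\end{equation}
So $g$ is $C$-Lipschitz and $C$-weakly convex. Let $\eta_0\ge1$ be an absolute weak convexity constant for all three instances.

The norm term of $\Phi$ is nonnegative and vanishes at $\bm x_1$. The other terms are bounded by $C_1+C$ on $\dom\phi$, which bounds the initial gap.

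\emph{Step 2: Instance C satisfies Assumption~\ref{ass}.} Let $\mu\le(2\eta_0)^{-1}$, and let $\mathcal H$ be the Hessian of $\tilde g$ at $\prox{\mu\tilde g}(\bm z^0,0)$. By the inverse function theorem,
\[
\nabla^2({}^\mu\tilde g)(\bm z^0,0)=\mathcal H-\mu\mathcal H(\mathrm{Id}+\mu\mathcal H)^{-1}\mathcal H,
\]
where $\norm{(\mathrm{Id}+\mu\mathcal H)^{-1}}\le2$. If $\mu\le2/m$, then \eqref{eq:tg} bounds the $\bm z^0$-block of this operator by $C/m+C\mu\le C/(m^2\mu)$.

If $\mu>2/m$, the proximal point has $\tau=-\mu\,\partial_\tau\tilde g\ge\mu>2/m$. There the term containing $P$ vanishes identically, so $\partial_\tau\nabla_{\bm z^0}\tilde g=\bm0$ and $\norm{\nabla_{\bm z^0}^2\tilde g}\le C/m^2$. The $\bm z^0$-block is then at most $C/m^2$.

On $\dom\phi$, the map $(t,\bm v)\mapsto t\bm v$ has first derivative at most $Cm$ and second derivative at most $C$. Hence the Hessian of ${}^\mu\tilde g(t\bm v,0)$ is at most $C(1+\mu^{-1})$ there. The envelope of the norm term, composed with $B$, has a $4\mu^{-1}$-Lipschitz gradient. So Assumption~\ref{ass} holds with absolute constants.

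\emph{Step 3: an $\epsilon$-stationary point has $s_m\ge R/2$.} Let $\bm x,\bm z,\bm w,\bm\xi$ satisfy \eqref{eq:kkt}. The $t$-component of $\nabla h(\bm x)+\DS(\bm x)^*\bm w$ is at most $(C-C_1)/m$, with $C$ independent of $C_1$, for the following reasons.
\begin{itemize}
\item In A, $\norm{\bm w}\le C$ and $\norm{\bm v}\le2R/m$.
\item In B, take the inner product of the $\bm v$-component of the residual in \eqref{eq:kkt} with $\bm v$. The normal vector contributes a nonnegative term, and $\norm{\bm v}\le2R$. Thus $t\ip{\bm w}{B\bm v}\le2R(\epsilon+Ct/m)$. As $t\ge1$, we get $\ip{\bm w}{B\bm v}\le C/m$. Also $|f|/m^2\le C/m$.
\item In C, $\norm{\bm w^0}\le C/m$ by \eqref{eq:tg}, and $\norm{\bm v}\le2R$.
\end{itemize}
Fix $C_1\ge C+1$. Then the $t$-component of $\bm\xi$ must be positive, so $t=m$.

We now apply Proposition~\ref{prop}. Its multiplier is $N$ times the subgradient of the norm term of $g$, and its normal vector is a blockwise rescaling of the $\bm v$-component of $\bm\xi$.
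\begin{itemize}
\item In A, take $(\bm y',\bm b)=\sqrt m\bm z$. Its distance from $(\bm y,B\bm y)$ is at most $\sqrt m\epsilon\le1/(6N)$. The $\bm v$-residual is $\sqrt m\bm r$, so $\norm{\bm r}\le\epsilon/\sqrt m\le1/(6\sqrt K)$.
\item In B, take $\bm y'=\bm y$ and $\bm b=\bm z/\sqrt m$. Then $\norm{\bm b-B\bm y}\le\epsilon/\sqrt m\le1/(6N)$. The $\bm v$-residual is $\bm r/\sqrt m$, so $\norm{\bm r}\le\sqrt m\epsilon\le1/(6\sqrt K)$.
\item In C, $|m\tau|<1$, so $\chi(m\tau)=0$. Take $\bm y'$ as in the definition of $\tilde g$, and $\bm b=m\bm z^1$. Then $\norm{\bm y'-\bm y}\le\epsilon$ and $\norm{\bm b-B\bm y}\le1/6$. The $\bm v$-residual is $(\bm r_\sigma/\sqrt m,\bm r_u)$, so $\norm{\bm r_\sigma}\le1/6$ and $\norm{\bm r_u}\le1/(6\sqrt K)$.
\end{itemize}
In each case, $s_m\ge R/2$.

\emph{Step 4: each operation gains at most one level.} For $W$ satisfying \eqref{eq:W}, obtain $\X_\ell$ and $\Z_\ell$ from $\X$ and $\Z$ by replacing each factor $\Y$ with $\Y_\ell$. A basic operation with vector arguments in these spaces returns a scalar, or a vector in $\X_{\ell+1}$ or $\Z_{\ell+1}$. This follows directly from Lemma~\ref{lem:chain}(b), except for $\prox{\mu g}$, which splits into two parts. The norm part rescales its argument. The gradient of the smooth part preserves the relevant subspace. So the minimizer of its strongly convex proximal objective over that subspace is a critical point, and hence is the proximal point.

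Consider an algorithm using at most $T<mKN$ operations. Draw independent Haar-distributed orthogonal operators $U$ on $\X$ and $V$ on $\Z$, and present the instance
\[
(h\circ U^*,\ V\circ\fS\circ U^*,\ g\circ V^*,\ \phi\circ U^*)
\]
with initial point $U\bm x_1$. It has the same constants, and $\bm x$ is $\epsilon$-stationary for it exactly when $U^*\bm x$ is so for the original instance. An operation applies $U^*$ or $V^*$ to its arguments, performs the original operation, and applies $U$ or $V$ to the result.

We sample $U$ only as it is needed. At any time, it has been fixed on a subspace $\X'$. Given the history, it is uniformly distributed among the orthogonal operators with that restriction. When $U^*\bm x$ is needed, the component of $\bm x$ orthogonal to $U\X'$ is therefore sent to a uniform direction in $(\X')^\perp$. We generate this direction by projecting a fresh standard Gaussian vector onto $(\X')^\perp$. When $U$ must be applied to $\bm x_1$ or to a result, we extend it uniformly using separate randomness. We treat $V$ in the same way.

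Consequently, each unrotated argument, and the unrotated output, lies in the span of those of the following vectors that belong to its space: $\bm x_1$, the earlier unrotated results, and the Gaussian vectors. At most $2T+1$ Gaussian vectors are needed in each of $\X$ and $\Z$, and they can be drawn in advance.

Let $W\subset\R^d$ be the span of all rows of their $\Y$-components. The law of $W$ is rotation invariant, and $\dim W$ is bounded independently of $d$. So the squared length of the projection of $\bm e_1$ onto $W$ has expectation $\mathcal O(1/d)$. For large $d$, Markov's inequality gives \eqref{eq:W} with probability at least $9/10$.

On this event, $\bm x_1$ and the Gaussian vectors lie in $\X_0$ or $\Z_0$. By induction, the unrotated output lies in $\X_T$. Its row $\bm\sigma_m$ has level $mKN>T$, and so belongs to $W$. If the output is in $\dom\phi$, then \eqref{eq:W} gives $|s_m|\le1/4$. By Step 3, the output is not $\epsilon$-stationary. Averaging over $(U,V)$ shows that some fixed pair makes the success probability at most $1/10$.

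\emph{Step 5: prescribed constants.} For $c\in(0,1]$, replace $(h,\fS,g,\phi,\bm x_1)$ by
\[
\big(c\,h(c\,\cdot),\ \fS(c\,\cdot),\ c\,g,\ \phi(c\,\cdot),\ \bm x_1/c\big).
\]
Since ${}^\mu(cg)=c\cdot{}^{c\mu}g$, each of the eight constants is multiplied by at most $c$. For a sufficiently small $c$, depending only on the prescribed constants, the instance therefore belongs to the required class. Each of its basic operations is simulated by one original operation. If $\bm x$ is $\epsilon$-stationary for it, then $c\bm x$ is $c^{-2}\epsilon$-stationary for the original instance.

Let $m$ be the largest perfect square not exceeding $c^2/(6\epsilon)$. For $\epsilon<\epsilon_0:=c^2/6$, we have $m\ge c^2/(24\epsilon)$. Since $mKN=m^\nu$, the theorem follows with $c_0:=\frac12(c^2/24)^\nu$. \qed

\end{document}
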